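# A Short Proof of One-Pass Strategy Derivation for Small Progress Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse showed that the Small Progress Measures algorithm can be modified to compute winning strategies for both players in one pass. For parity games with $n$ vertices, $m$ edges and $d\ge 2$ distinct priorities, this takes $O(dm\cdot(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time and polynomial space. We give a short, self-contained proof of this result. It suffices to lift, at every step, a liftable vertex of largest priority, and to record the successor responsible for the lifting. The proof rests on a single upper bound on intermediate measures. The same bound yields the bounded dominion theorem of Gazda and Willemse and the correctness of their own algorithm.

## 1 Introduction

In a parity game, two players, *even* and *odd*, move a token forever through a finite graph whose vertices carry natural numbers called priorities. The least priority seen infinitely often decides the winner. Each vertex is won by one of the players, who needs no memory to win it [4]. Applications usually ask for the strategies as well as the winners: a strategy serves as a counterexample in model checking, and as a controller in synthesis.

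Jurdziński's *small progress measures* algorithm (SPM) [7] labels the vertices with tuples, and raises, or *lifts*, the labels until they are stable. The stable labels determine both winning regions and a winning strategy for even. The vertices won by odd all receive the label $\top$, which does not tell odd how to play. A second run on the dual game supplies that strategy, but may raise the exponent in the running time from $\lfloor d/2\rfloor$ to $\lceil d/2\rceil$ [10]. Quasi-polynomial algorithms are now known [2, 8]; our subject is what one run of SPM can deliver.

Gazda and Willemse [5, 6] removed the need for the second run. They prove that the first vertex lifted to $\top$ lies in a dominion of odd that contains no smaller priority. They then resolve that dominion by a recursive procedure with three kinds of attractors. Their proof, given in [5], builds a graph of the lifting history, defines a strategy with memory on it, and analyses the resulting plays by two inductions with case distinctions on carries in the tuples. We are not aware of a simpler proof in later work.

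Our *first* contribution is a proof of their main result that needs none of these devices (Sections 3 and 4). We run plain SPM, always lifting a vertex of the largest possible priority, and odd plays the edges that caused the liftings to $\top$. The simplification comes from a change of side. We never construct plays for odd from large measures. Instead, we use a strategy of even to bound the measures from above. The proof assumes neither determinacy nor the correctness of SPM.

Our *second* contribution shows that nothing is lost by changing the algorithm. The same lemmas prove the bounded dominion theorem for arbitrary lifting orders (Section 5), and the main theorem for the recursive procedure of [5, 6] itself (Section 6). These two sections are not needed for the first contribution. The interpretation of measures as values of plays, also given in [5, 6], is neither used nor reproved.

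Several ingredients have precedents. Choosing a successor of maximal measure, and finishing the less significant priorities before $\top$ spreads further, are ideas of [5, 6]. The path counts in Lemma 1 are those of Klauck's measure for solitaire games [9], and the comparison with them is Jurdziński's least fixpoint argument [7]. Verver observed that the bound on a counter can be lowered once a vertex of that priority reaches $\top$ (see [11]); Lemma 1 exploits the same slack. Van Dijk and Rubbens [3] record strategies while evaluating the least significant priorities first, in a different fixpoint algorithm. Benerecetti et al. [1] track both players by using a different kind of measure.

## 2 Preliminaries

### 2.1 Parity Games

A parity game $G=(V,E,\mathcal P,(V_\Diamond,V_\square))$ consists of a finite directed graph in which every vertex has a successor, a priority function $\mathcal P:V\to\mathbb N$, and a partition of $V$ between players $\Diamond$ (even) and $\square$ (odd). The owner of the current vertex chooses the next one. Player $\Diamond$ wins an infinite play if the least priority occurring infinitely often is even; otherwise $\square$ wins. We write $V_i$ for the set of vertices of priority $i$, define $V_{\ge i}$ and $V_{<i}$ likewise, and put $n_i=|V_i|$.

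A *positional strategy* $\sigma$ chooses successors for vertices of one player. An edge $v\to w$ is a *$\sigma$-edge* if $v$ belongs to the opponent or $w=\sigma(v)$. This gives the notions of $\sigma$-successor, $\sigma$-path and $\sigma$-cycle. Cycles need not be simple, and a cycle is *even* or *odd* according to its least priority. Suppose that a set $X$ is closed under $\sigma$-edges. Then $\sigma$ wins from all of $X$ exactly when all $\sigma$-cycles in $X$ have its player's parity. In that case $X$ is a *dominion* of that player.

### 2.2 Jurdziński's Small Progress Measures Algorithm

Consider tuples $\alpha$ with one position for each number from $0$ to the largest priority, where $\alpha_i=0$ for even $i$ and $0\le\alpha_i\le n_i$ for odd $i$. The set $\mathbb M$ consists of these tuples, ordered lexicographically, and a greatest element $\top$. The relations $\le_k$ and $<_k$ compare only positions $0,\dots,k$, again with $\top$ above all tuples. A tuple is *$k$-saturated* if $\alpha_i=n_i$ for all odd $i\le k$.

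A *measure* is a map $\rho:V\to\mathbb M$. We call a vertex *top* or *$k$-saturated* if its measure is. For an edge $v\to w$, let $\mathsf{Prog}(\rho,v,w)$ be $\top$ if $w$ is top. Otherwise let it be the least $\mu\in\mathbb M$ with $\mu\ge_{\mathcal P(v)}\rho(w)$, where the inequality must be strict if $\mathcal P(v)$ is odd. The edge is *progressive* if $\mathsf{Prog}(\rho,v,w)\le\rho(v)$.

Take the minimum of $\mathsf{Prog}(\rho,v,w)$ over the successors $w$ if $v\in V_\Diamond$, and the maximum if $v\in V_\square$. If this value exceeds $\rho(v)$, then $v$ is *liftable*, and *lifting* $v$ replaces $\rho(v)$ by that value. A *run* is a sequence of liftings starting from the all-zero measure. SPM performs a run until no vertex is liftable.

The following facts come directly from the definitions.

- **(F1)** $\mathsf{Prog}(\rho,v,w)$ is a monotone function of $\rho(w)$.
- **(F2)** $\mathsf{Prog}(\rho,v,w)=\top$ if and only if $w$ is top, or $\mathcal P(v)$ is odd and $w$ is $\mathcal P(v)$-saturated.
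- **(F3)** During a run, $\rho(v)$ is either $\top$ or zero at all positions after $\mathcal P(v)$.
- **(F4)** If $v$ is not top, then $v\to w$ is progressive if and only if $\rho(v)\ge_{\mathcal P(v)}\rho(w)$, strictly so if $\mathcal P(v)$ is odd.

By (F4), progressive edges from non-top vertices lead to non-top vertices, and every cycle of such edges is even. Indeed, if its least priority $q$ were odd, the measure would never increase with respect to $\le_q$ along the cycle, yet would strictly decrease somewhere.

Let $\tau$ move from each vertex of $\Diamond$ to a successor of minimal measure. If a vertex is not liftable, all $\tau$-edges leaving it are progressive. Hence, *when no vertex is liftable, $\tau$ wins for $\Diamond$ from every non-top vertex.*

## 3 An upper bound on progress measures

Call a set $U\subseteq V$ *$k$-safe* if $\Diamond$ has a positional strategy $\tau$ such that

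- every $\tau$-edge starting in $U\cap V_{\ge k}$ ends in $U$, and
- every $\tau$-cycle inside $U\cap V_{\ge k}$ is even.

**Lemma 1.** *Let $\rho$ be reached by any run, and let $k$ be odd. Suppose that $U$ is $k$-safe, contains no top vertex, and omits some vertex of priority $k$. Then no vertex of $U$ is $k$-saturated.*

*Proof.* Let $\tau$ witness that $U$ is $k$-safe. For $u\in U$ and odd $i\ge k$, let $c_i(u)$ be the largest number of occurrences of priority $i$ on a $\tau$-path that starts in $u$ and lies in $V_{\ge i}$. Put $c_i(u)=0$ if $\mathcal P(u)<i$. Such a path stays in $U$. It cannot repeat a vertex of priority $i$, as that would close an odd cycle. So $c_i(u)\le|U\cap V_i|$, and
$$\nu(u)=(0,n_1,\;\dots,\;0,n_{k-2},\;0,c_k(u),\;0,c_{k+2}(u),\;\dots)$$
belongs to $\mathbb M$. Since $c_k(u)\le|U\cap V_k|<n_k$, this tuple is smaller than every $k$-saturated one. It therefore suffices to show that, throughout the run up to $\rho$, the measure of each $u\in U$ is at most $\nu(u)$.

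If $\mathcal P(u)<k$, this follows from (F3), because $u$ is not top and $\nu(u)$ is maximal at all positions before $k$.

If $\mathcal P(u)\ge k$, consider a $\tau$-edge $u\to w$. Prefixing $u$ to paths from $w$ gives $c_i(u)\ge c_i(w)$ for all odd $i$ with $k\le i\le\mathcal P(u)$, strictly for $i=\mathcal P(u)$. So $\mathsf{Prog}(\nu,u,w)\le\nu(u)$ by (F4). By (F1), as long as the current measure is bounded by $\nu$ on $U$, lifting $u$ cannot take it above $\nu(u)$. The claim follows by induction on the run. ∎

## 4 Strategy construction for player $\square$

### 4.1 Key observation

Consider a run in which a successor $\sigma(v)$ is fixed whenever a vertex $v\in V_\square$ becomes top. Call a top vertex *open* if one of its $\sigma$-successors is not yet top. The next example shows what can go wrong while a vertex is open.

**Example 1** (cf. [5]). Let $\square$ own three vertices $a,b,c$ of priorities $1,2,0$, with edges $a\to b$, $b\to a$, $b\to c$ and $c\to a$. Lifting $a,b,a$ makes $a$ top and open. If $c$ is lifted next, both successors of $b$ are top, and $b$ may choose $c$. This closes an even cycle. If $b$ is lifted before $c$, it chooses $a$, which wins.

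**Lemma 2.** *Suppose that a run satisfies the following conditions.*

1. *Whenever a vertex of even priority is about to become top, its $\sigma$-successors are already top, and no vertex of larger priority is open.*
2. *At the end, no vertex is open.*

*Then $\sigma$ wins for $\square$ from every top vertex.*

*Proof.* By condition 2, the final set of top vertices is closed under $\sigma$-edges. Suppose that it contains a $\sigma$-cycle whose least priority $p$ is even. Among the vertices of priority $p$ on the cycle, let $x$ be the first to become top, and consider the moment just before it does.

Follow the cycle from $x$ to the next vertex $y$ of priority $p$, possibly $x$ itself. The vertex after $x$ is top. The vertices strictly between $x$ and $y$ have priority above $p$, so none of them is open. Hence all vertices after $x$, up to and including $y$, are already top. This contradicts the choice of $x$. ∎

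### 4.2 The algorithm

**Algorithm 1** (SPM with strategies for both players)

1. Set $\rho(v)\leftarrow(0,\dots,0)$ for all $v$.
2. While some vertex is liftable:
   - choose a liftable vertex $v$ of **largest priority**;
   - if $v\in V_\square$, set $\sigma(v)$ to a successor of maximal measure;
   - lift $v$.
3. For each $v\in V_\Diamond$, set $\tau(v)$ to a successor of minimal measure.
4. Return the non-top vertices with $\tau$, and the top vertices with $\sigma$.

A top vertex is never lifted again, so its $\sigma$-successors no longer change. Just before a vertex $v$ becomes top,
$$\mathsf{Prog}(\rho,v,w)=\top\quad\text{for every $\sigma$-successor $w$ of $v$.}\tag{$*$}$$
By (F1), this remains true from then on.

### 4.3 Correctness of the algorithm

**Lemma 3.** *At any point of Algorithm 1, if no vertex of priority at least $k$ is liftable, then no vertex of priority $k$ is open.*

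*Proof.* Suppose that $v\in V_k$ is top and has a non-top $\sigma$-successor $w$. By $(*)$ and (F2), $k$ is odd and $w$ is $k$-saturated. Let $U$ be the set of all non-top vertices. No vertex of $U\cap V_{\ge k}$ is liftable, so choosing progressive edges shows that $U$ is $k$-safe. But $U$ omits $v$ and contains $w$, contradicting Lemma 1. ∎

**Running time.** Let $G$ have $d\ge2$ distinct priorities, and put $h=\lfloor d/2\rfloor$. We first *normalise* $G$, in $O(dn)$ time. Renumber the priorities to lie below $2d$, preserving order and parity. If more than $h$ of them are odd, add one to every priority and exchange the players. The exchange is harmless, since we compute strategies for both.

Now at most $h$ odd priorities occur, and at least $h$ vertices have even priority. The number of tuples in $\mathbb M$ is the product of $n_i+1$ over the odd priorities $i$ that occur. Pad this product with ones to exactly $h$ factors. The factors then sum to at most $n$, so the inequality of arithmetic and geometric means bounds the product by $(n/h)^h$. Thus each vertex is lifted at most $(n/h)^h$ times.

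For each vertex, maintain the number of progressive edges leaving it; this number determines whether the vertex is liftable. Keep the liftable vertices in one list per priority. Selecting $v$ takes $O(d)$ time. Lifting it and updating the counts and lists takes $O(d)$ time per edge incident with $v$. The total is $O(dm(n/h)^h)$ time and $O(dn+m)$ words of space.

**Theorem 1.** *Algorithm 1 computes the winning regions of any parity game, and positional winning strategies for both players, in a single run of SPM. For a game with $n$ vertices, $m$ edges and $d\ge2$ distinct priorities, normalisation followed by Algorithm 1 takes*
$$O\big(dm\cdot(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor}\big)$$
*time and $O(dn+m)$ space.*

*Proof.* At termination no vertex is liftable, so $\tau$ wins from all non-top vertices by Section 2.2.

For $\sigma$ we check the conditions of Lemma 2. When a vertex of even priority is about to become top, its $\sigma$-successors are top by $(*)$ and (F2). No vertex of larger priority is liftable at that moment, so none is open by Lemma 3. At the end no vertex is liftable, so none is open, again by Lemma 3. Hence $\sigma$ wins from all top vertices.

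The time and space bounds were established above. ∎

The correctness proof uses the lifting order only once. It applies to every order in which a vertex of even priority is made top only when no vertex of larger priority is liftable. All other liftings may be scheduled freely.

## 5 A bounded $\square$-dominion

We now derive the structural theorem of [5, 6] from Lemma 1.

Let $W\subseteq V$ be such that each vertex of $W$ has a successor in $W$. A player's *attractor* to $X\subseteq W$ within $W$ is built from $X$ by adding vertices of $W$ one at a time. A vertex of that player may be added once some successor is present, and a vertex of the opponent once all its successors in $W$ are present. The *attractor strategy* moves to a vertex added earlier. The *guarded attractor* of a vertex $v$ is the $\square$-attractor to $\{v\}$ in which only vertices of priority at least $\mathcal P(v)$ may be added.

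**Theorem 2.** *In an arbitrary run, let $v$ be the first vertex to become top. Let $k=\mathcal P(v)$, and let $R$ be the guarded attractor of $v$ within $V$. If $v\in V_\square$, let $u$ be any successor of maximal measure just after this lifting. Then there is a $\square$-dominion $D$ with $R\subseteq D\subseteq V_{\ge k}$. Moreover, $\square$ has a positional winning strategy that stays in $D$, follows the attractor strategy on $R\setminus\{v\}$, and moves from $v$ to $u$ if $v\in V_\square$.*

*Proof.* By (F2), $k$ is odd. Obtain $G'$ from $G$ by replacing the outgoing edges of $v$, and of each vertex in $V_{<k}$, by a self-loop, and giving the vertices of $V_{<k}$ priority $0$. Let $U$ and $D$ be the winning regions of $\Diamond$ and $\square$ in $G'$. By Theorem 1, both are won positionally. Clearly $R\subseteq D\subseteq V_{\ge k}$.

The set $U$ is $k$-safe in $G$ and omits $v$. By Lemma 1, every vertex that is $k$-saturated just before $v$ becomes top lies in $D$. By (F2), this includes all successors of $v$ if $v\in V_\Diamond$. If $v\in V_\square$, it includes some successor, so $u$ is $k$-saturated or equals $v$. In both cases $u\in D$.

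Let $\square$ play as prescribed on $R$, and use a positional winning strategy of $G'$ on $D\setminus R$. Plays from $D$ then stay in $D$. A play that visits $R$ infinitely often visits $v$ infinitely often, and is won because $k$ is odd and $D\subseteq V_{\ge k}$. Every other play eventually follows the winning strategy of $G'$. ∎

## 6 The extended SPM algorithm of Gazda and Willemse

The algorithm $\mathrm{Solve}$ of [5, 6] starts from the zero measure, calls the procedure below with $W=V$, and finally lets $\Diamond$ choose successors of minimal measure.

**Procedure** $\mathrm{Within}(W)$. While $W\ne\emptyset$:

1. Lift vertices of $W$, in any order, until some $v\in W$ becomes top. If no vertex of $W$ is liftable before that happens, return. Put $k=\mathcal P(v)$. If $v\in V_\square$, let $\sigma(v)$ be a successor in $W$ whose measure is $\le_k$-maximal.
2. Let $\mathsf{RES}$ be the guarded attractor of $v$ within $W$. Make its other vertices top, with the attractor strategy as $\sigma$.
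3. Let $\mathsf{IRR}$ be the $\Diamond$-attractor to $W\cap V_{<k}$ within $W$. Call $\mathrm{Within}(\mathsf{REM})$, where $\mathsf{REM}=W\setminus(\mathsf{RES}\cup\mathsf{IRR})$.
4. Let $A$ be the $\square$-attractor within $W$ to the top vertices of $W$. Make the added vertices top, with the attractor strategy as $\sigma$. Replace $W$ by $W\setminus A$.

When a call returns, no vertex of its argument is liftable.

**Theorem 3.** *$\mathrm{Solve}$ computes the winning regions and positional winning strategies for both players. On normalised games with $d\ge2$ distinct priorities, it runs in $O(dm\cdot(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time and polynomial space.*

*Proof.* Call a linearly ordered set $X$ *$k$-ranked* if each $x\in X\cap V_{\ge k}$ has some successor (for $x\in V_\Diamond$), or all its successors (for $x\in V_\square$), earlier in $X$. Every initial segment of such a set is $k$-safe: $\Diamond$ moves to earlier vertices.

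We show by induction on the execution that all changes to $\rho$ are liftings, and that the following holds at the start of each iteration. The set $V$ is partitioned into $W$, the set $T$ of top vertices, and a set $I$, such that:

- **(I1)** each vertex of $W$ has a successor in $W$, and there is no edge from $W\cap V_\Diamond$ to $I$ or from $W\cap V_\square$ to $T$;
- **(I2)** $I$ is $q$-ranked, where $q$ is the least priority in $W$.

Initially $I=T=\emptyset$. By (I1), the assignments of steps 2 and 4, taken in attractor order, are liftings of vertices whose $\sigma$-successors are already top. By (I1) and (F2), the priority $k$ in step 1 is odd.

*The choice at $v$.* List $\mathsf{IRR}$ after $I$, in attractor order. By (I1) and (I2), the set $J=I\cup\mathsf{IRR}$ is $k$-ranked. Consider the moment just before $v$ becomes top, when $J$ has no top vertex.

If $v$ were in $J$, Lemma 1 would show that no vertex preceding $v$ in $J$ is $k$-saturated. By (F2), $v$ could then not be lifted to $\top$. So $v\notin J$, and by Lemma 1 no vertex of $J$ is $k$-saturated. If $v\in V_\square$, it therefore has a $k$-saturated successor in $W$. Thus, whoever owns $v$, each of its $\sigma$-successors is $k$-saturated or top from step 1 onwards.

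*The recursive call.* The sets $\mathsf{RES}$ and $\mathsf{IRR}$ are disjoint. Indeed, $v\notin\mathsf{IRR}$, and any other common vertex would have a successor that is also common and was added to $\mathsf{RES}$ earlier.

We have $\mathsf{REM}\subseteq V_{\ge k}$. As neither attractor can be extended, a $\Diamond$-vertex of $\mathsf{REM}$ has no successor in $\mathsf{IRR}$ and has one in $W\setminus\mathsf{RES}$. Likewise, a $\square$-vertex of $\mathsf{REM}$ has no successor in $\mathsf{RES}$ and has one in $W\setminus\mathsf{IRR}$. So the invariant holds for $\mathsf{REM}$, with $J$ in place of $I$.

When the call returns, the set $U$ of non-top vertices consists of $J$ and some non-liftable vertices of $\mathsf{REM}$. Let $\Diamond$ move to earlier vertices on $J$, and along progressive edges on the rest of $U$. A resulting cycle in $U\cap V_{\ge k}$ cannot meet $J$, so it is even. Hence $U$ is $k$-safe, and Lemma 1 shows that it contains no $k$-saturated vertex. Therefore $v$ is not open. Step 4 removes a $\square$-attractor containing all top vertices of $W$, which restores the invariant with the same $I$.

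*Conclusion.* Only a vertex $v$ from step 1 can ever be open, and only until the recursive call of its iteration returns. Meanwhile, only vertices of priority at least $\mathcal P(v)$ become top. Vertices of even priority become top only in steps 2 and 4. Both conditions of Lemma 2 thus hold, so $\sigma$ wins from all top vertices. At the end no vertex is liftable, so $\Diamond$ wins from all the others.

Every iteration either creates a top vertex or ends its call, so there are $O(n)$ iterations in total. Each spends $O(m)$ time on attractors and on listing the liftable vertices of $W$. The liftings are accounted for as in Section 4.3, and $nm\le dm(n/h)^h$. The recursion has depth $O(n)$, so the space is polynomial. ∎

## 7 Conclusions and Future Work

We have established two things.

1. One-pass strategy derivation for SPM needs only a suitable lifting order and one recorded successor per vertex.
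2. Its correctness, the bounded dominion theorem, and the correctness of the algorithm of Gazda and Willemse all rest on one upper bound, Lemma 1.

The proof of Lemma 1 uses the fact that every counter keeps its full range after a saturated prefix. Succinct progress measures [8] lack this property. It would be interesting to know for which sets of measures the largest-priority order still yields a winning strategy for $\square$.
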